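# Sharp bounds on the effect of units on the extremal correlation coefficient for functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the extremal correlation coefficient of Kim and Kokoszka can move when one of two jointly regularly varying curves is multiplied by a positive constant. The attainable pairs of values are found exactly when the tail index satisfies $\alpha\ge3$, and for all $\alpha>2$ when the values have opposite signs. Two thresholds emerge: (i) a coefficient arbitrarily close to $1$ can become arbitrarily close to $-1$ if and only if $\alpha>4$, (ii) all coefficients close enough to $1$ keep their sign in all units if and only if $\alpha\le3$. We also bound repeated changes of sign, with a constant that is optimal as $\alpha\to\infty$, and characterize the reversals caused by transforming the tail index.

## 1. Introduction

Dependence between extreme curves is of interest in finance and climate science, where the curves come in units fixed by convention. A return may be quoted as a fraction or in per cent, and a temperature in degrees Celsius or Fahrenheit. The Pearson correlation does not depend on such choices, and its sign is therefore read as a property of the variables.

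Kim and Kokoszka (2024) introduced an extremal correlation coefficient $\rho_{XY}$ for curves that are jointly regularly varying with tail index $\alpha>2$, and gave a consistent estimator. They present it as a scale-invariant analog of the Pearson correlation, and they bring other tail indexes into the admissible range by a power transformation. This paper establishes how far the invariance extends.

The coefficient is unchanged when both curves are multiplied by the same constant. Multiplying only one of them changes which pairs count as extreme. Let $Z_1,Z_2$ be independent symmetric Pareto variables with index $\alpha$, let $\phi_1,\phi_2$ be orthonormal functions, and for $q>1$ put
$$
X=Z_1\phi_1+q^{-1}Z_2\phi_2,\qquad Y=Z_1\phi_1-qZ_2\phi_2 .
$$
Lemma 2 below gives
$$
\rho_{q^2X,\,Y}=-\rho_{XY}=\frac{q^{\alpha-2}-1}{\{(1+q^{\alpha-4})(1+q^{\alpha})\}^{1/2}}.\tag{1}
$$
If $\alpha=5$ and $q=10$, quoting $X$ in per cent turns $-0.95$ into $0.95$. If $\alpha=3$, the right-hand side never exceeds $1/3$. We show that this contrast holds over all regularly varying distributions, and we describe all possible reversals by one inequality.

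There is related work on random vectors. Resnick (2004) and Larsson and Resnick (2012) studied a covariance-like moment of the angular measure. Cooley and Thibaud (2019) obtained its covariance-like matrix properties by fixing the index at two. Broadhead and Cooley (2026) note that their extremal covariance depends on the marginal scales, and standardize the scales to define a correlation. That conditioning on large values distorts correlations is well known, see Boyer et al. (1997), and the mechanism behind (1) is a reweighting of subpopulations as in Simpson (1951). Exact joint ranges have been derived for rank correlations, e.g., by Schreyer et al. (2017). We know of no such result for one extremal coefficient in two systems of units.

The closest general bound that we know is the generalized Wielandt inequality, see Lin and Sinnamon (2012), which compares angles under two inner products. Applied to (2) below, it shows that multiplying $X$ by $\lambda$ moves $\operatorname{artanh}\rho_{XY}$ by at most $(\alpha-2)|\log\lambda|/2$. This bound says nothing as $\lambda\to\infty$, and it detects neither of our thresholds.

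The main mathematical difficulty is that the extremum is taken over all angular measures, and the coefficient is not linear in the measure. For values of opposite signs, we linearize the denominators and reduce the measure to two atoms. For values of the same sign, that reduction is not available. We instead count the zeros of quadratic forms arising from a Lagrange multiplier, which yields two atoms when $\alpha\ge3$.

## 2. Extremal correlation of rescaled curves

This section collects the formulas needed in Sections 3 and 4. We use regular variation in the sense of Hult and Lindskog (2006), with the norm $\|x\|\vee\|y\|$ on $L^2\times L^2$.

**Assumption 1.** The pair $[X,Y]^\top$ is regularly varying in $L^2\times L^2$ with index $-\alpha$, $\alpha>2$. Its angular measure $\Gamma$ satisfies $\Gamma(\theta_X\ne0)>0$ and $\Gamma(\theta_Y\ne0)>0$.

In polar coordinates, the exponent measure is $\mu=\alpha r^{-\alpha-1}dr\,\Gamma(d\theta_X,d\theta_Y)$. The coefficient of Kim and Kokoszka (2024) is
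$$
\rho_{XY}=\frac{\int\langle x,y\rangle\,d\mu}{(\int\|x\|^2d\mu\int\|y\|^2d\mu)^{1/2}},
$$
with all integrals taken over $\{\|x\|\vee\|y\|>1\}$.

For a target index $\beta>2$, put $\kappa=\alpha/\beta$. Their power transformation is $g_\beta(x)=x\|x\|^{\kappa-1}$, with $g_\beta(0)=0$. For $\lambda>0$, denote by $\rho(\lambda,\beta)$ the coefficient of $[g_\beta(\lambda X),g_\beta(Y)]^\top$. We write $\rho(\lambda)=\rho(\lambda,\alpha)=\rho_{\lambda X,Y}$, and throughout
$$
p=\alpha-2,\qquad V=|\log\lambda|/2 .
$$

If $\theta_X$ and $\theta_Y$ are nonzero, let $s=\log(\|\theta_X\|/\|\theta_Y\|)$, and let $c$ be the cosine of the angle between them. Define a measure $m$ on $\mathbb R\times\{-1,1\}$ by placing the mass
$$
\tfrac12(1+uc)(\|\theta_X\|\|\theta_Y\|)^{\alpha/2}\,d\Gamma
$$
at $(s,u)$, for $u=\pm1$. Set
$$
\mathcal C_\kappa(m)=\frac{\int u\,dm}{(\int e^{\kappa s}dm\int e^{-\kappa s}dm)^{1/2}} .
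$$

**Lemma 1.** *Under Assumption 1, put $\xi=g_\beta(\lambda\theta_X)$, $\eta=g_\beta(\theta_Y)$ and $M=\|\xi\|\vee\|\eta\|$. Then*
$$
\rho(\lambda,\beta)=\frac{\int\langle\xi,\eta\rangle M^{\beta-2}d\Gamma}{(\int\|\xi\|^2M^{\beta-2}d\Gamma\int\|\eta\|^2M^{\beta-2}d\Gamma)^{1/2}}.\tag{2}
$$
*If $\theta_X$ and $\theta_Y$ are nonzero almost surely, then*
$$
\rho(\lambda,\beta)=\mathcal C_\kappa(wm),\qquad w(s)=\exp\{(\alpha/2-\kappa)|s+\log\lambda|\}.\tag{3}
$$
*In general, $\rho(\lambda,\beta)$ is $\mathcal C_\kappa(wm)$ times a number in $(0,1]$ if $m\neq0$, and is zero if $m=0$.*

*Proof.* The map $(x,y)\mapsto(g_\beta(\lambda x),g_\beta(y))$ is continuous and homogeneous of degree $\kappa$. By the mapping theorem of Hult and Lindskog (2006), the image of $\mu$ is an exponent measure of the transformed pair. It is the image of $\beta r^{-\beta-1}dr\,d\Gamma$ under $r(\xi,\eta)$. Since
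$$
\int_{1/M}^\infty r^2\beta r^{-\beta-1}dr=\frac{\beta}{\beta-2}M^{\beta-2},
$$
we obtain (2). When both components are nonzero,
$$
\|\xi\|\|\eta\|M^{\beta-2}=\lambda^{\alpha/2}(\|\theta_X\|\|\theta_Y\|)^{\alpha/2}w(s),\qquad \|\xi\|/\|\eta\|=\lambda^\kappa e^{\kappa s},
$$
which gives (3). Points with a zero component contribute only to the denominator of (2). ∎

By (2), $|\rho(\lambda,\beta)|=1$ if and only if $\theta_Y$ is almost surely a fixed multiple of $\theta_X$. The coefficient is then the same for all $\lambda$ and $\beta$, so only values in $(-1,1)$ need to be studied.

All our examples have the following form. They have mean zero, so the consistency theorem of Kim and Kokoszka (2024) applies to them.

**Lemma 2.** *Let $[X,Y]^\top=\sum_{j=1}^JZ_j[x_j,y_j]^\top$, where the $Z_j$ are independent and symmetric with ${\rm pr}(|Z_j|>t)=t^{-\alpha}$, $t\ge1$. Suppose that some $x_j$ and some $y_j$ are nonzero. Then (2) holds with $\Gamma$ replaced by unit masses at the points $(x_j,y_j)$. Every nonzero finitely supported $m$ arises, up to a constant factor, from such a pair for which (3) holds.*

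*Proof.* The exponent measure of $(Z_1,\ldots,Z_J)$ is spread equally over the coordinate half-axes. By the mapping theorem, $\Gamma$ gives mass proportional to $(\|x_j\|\vee\|y_j\|)^\alpha$ to the directions of $\pm(x_j,y_j)$. The integrands in (2) are even and homogeneous of degree $\alpha$, which proves the first claim. To obtain mass $m_j$ at $(s_j,u_j)$, take $x_j=m_j^{1/\alpha}e^{s_j/2}\phi_j$ and $y_j=u_jm_j^{1/\alpha}e^{-s_j/2}\phi_j$, where $\|\phi_j\|=1$. ∎

## 3. Sharp bounds under a change of units

In this section the tail index is kept fixed. For $-1<r<1$ and $v\ge0$, define
$$
z(r)=\frac{r}{(1-r^2)^{1/2}},\qquad \Phi_v(r)=\operatorname{arsinh}\{z(r)\cosh v\}.
$$
The function $\Phi_0=\operatorname{artanh}$ is Fisher's transformation. The proofs for this section and the next are given in the Appendices.

**Theorem 1.** *Fix $\alpha>2$ and $\lambda>0$. Call $(r_1,r_2)\in(-1,1)^2$ attainable if $\rho(1)=r_1$ and $\rho(\lambda)=r_2$ for some pair satisfying Assumption 1. Consider the condition*
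$$
|\Phi_v(r_1)-\Phi_v(r_2)|\le(\alpha-2)v\quad\text{for some }\ 0\le v\le\tfrac12|\log\lambda|.\tag{4}
$$

*(i) If (4) holds, then $(r_1,r_2)$ is attained by a model in Lemma 2 with two factors.*

*(ii) If $\alpha\ge3$ or $r_1r_2\le0$, then (4) is also necessary for attainability.*

*(iii) If $2<\alpha<3$ and $\lambda$ is large enough, then some attainable pair of positive values violates (4).*

We next let the unit vary freely. For $r_1,r_2\in(0,1)$, we say that $r_1$ *can be reversed to* $-r_2$ if $(r_1,-r_2)$ is attainable for some $\lambda$.

**Corollary 1.** *Let $r_1,r_2\in(0,1)$.*

*(i) If $\alpha>4$, then every $r_1$ can be reversed to every $-r_2$.*

*(ii) If $\alpha=4$, then $r_1$ can be reversed to $-r_2$ if and only if $r_1^2+r_2^2<1$. This condition remains necessary if $2<\alpha<4$.*

*(iii) If $\alpha=3$, then $r_1$ can be reversed to $-r_2$ if and only if*
$$
z(r_1)^{2/3}+z(r_2)^{2/3}\le1 .
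$$

*(iv) If $\alpha>3$, then every $r_1$ can be reversed to some negative value. If $2<\alpha\le3$ and $|\rho_{XY}|\ge2^{-1/2}$, then $\rho(\lambda)$ has the sign of $\rho_{XY}$ for all $\lambda$. For $\alpha=3$, the constant $2^{-1/2}$ cannot be lowered.*

The reversals thus fill a quarter of an astroid, on the $z$ scale, at $\alpha=3$, a quarter of a disc at $\alpha=4$, and the whole square for $\alpha>4$. The supremum of the values $r$ that can be reversed to $-r$ is $1/3$ at $\alpha=3$ and $2^{-1/2}$ at $\alpha=4$. It then jumps to $1$.

The sign may change many times as $\lambda$ varies, but repeated changes must be small.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) The total variation of $\rho(\cdot)$ on $(0,\infty)$ is at most $2$. For every $\alpha>4$, this constant is optimal.*

*(ii) Let $n\ge1$ and $\varepsilon>0$. If*
$$
(-1)^i\rho(\lambda_i)\ge\varepsilon\quad(i=0,\ldots,n)\qquad\text{for some }\lambda_0<\cdots<\lambda_n,\tag{5}
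$$
*then*
$$
\varepsilon<\tan^2\{\pi/(4n)\}.
$$

*(iii) Every $\varepsilon<\tan^2\{\pi/(4n)\}$ is achieved in (5) by some pair if $\alpha$ is large enough. For every fixed $\alpha>2$, the value $\varepsilon=2^{-1/(\alpha-2)}/\{8n(n+1)\}$ is achieved.*

The largest amplitude of $n$ reversals is therefore of exact order $n^{-2}$ for each $\alpha$. A reversal followed by a return always has amplitude below $3-2^{3/2}\approx0.17$.

## 4. Other tail indexes and other norms

One might hope to avoid reversals by a better choice of the target index or of the norm that defines an extreme pair. We consider the index first.

**Theorem 3.** *Fix $\alpha,\beta>2$, $\lambda>0$ and $r_1,r_2\in(-1,1)$. Suppose that, for some $v\ge0$,*
$$
|\Phi_v(r_1)-\Phi_{\kappa v}(r_2)|\le|1-\kappa|v+\{\alpha-2(1\vee\kappa)\}\min(v,V).\tag{6}
$$
*Then some pair satisfying Assumption 1 has $\rho_{XY}=r_1$ and $\rho(\lambda,\beta)=r_2$. If $r_1r_2\le0$, the condition is also necessary.*

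**Corollary 2.** *Fix $\alpha>2$, and consider the requirements $\rho_{XY}=r_1$ and $\rho(\lambda,\beta)=-r_2$, where $r_1,r_2\in(0,1)$.*

*(i) They can be met with $\lambda=1$ and some $\beta>\alpha$ if and only if $r_2<1-2r_1^2$.*

*(ii) For fixed $\beta>2$, they can be met for all $r_1,r_2$, with a suitable $\lambda$, if and only if $1/\alpha+1/\beta<1/2$.*

Raising the index alone can thus turn $r$ into $-r$ exactly when $r<1/2$, although it preserves the shape of every curve.

Now let $\mathcal N$ be a norm on $\mathbb R^2$ that is nondecreasing in the modulus of each coordinate. Define the coefficient by integrating over $\{\mathcal N(\|x\|,\|y\|)>1\}$.

**Proposition 1.** *For every such norm, (4) remains necessary when $r_1r_2\le0$. Every pair of values satisfying $|\Phi_v(r_1)-\Phi_v(r_2)|<(\alpha-2)v$ for some $v>0$ is attainable for all large $\lambda$. In particular, parts (i), (ii) and (iv) of Corollary 1 hold for every such norm.*

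## 5. Implications for financial and climate functional data

Kim and Kokoszka (2024, Section 6) transform margins with different indexes $\alpha_X$ and $\alpha_Y$ to the common index $3$. Suppose both raw curves are first multiplied by the same constant $c$. The transformed curves are then multiplied by $c^{\alpha_X/3}$ and $c^{\alpha_Y/3}$. Even a common change of units therefore acts as $\lambda=c^{(\alpha_X-\alpha_Y)/3}$.

The following calculations treat their estimates as population values. They give the range over all distributions and are not a reanalysis of the data.

The technology and consumer staples sectors have reported indexes $4.7$ and $2.6$. Passing from fractions to per cent gives $\lambda\approx25$. By Theorem 1, a coefficient of $0.70$ could then become any number from about $0.02$ to $0.98$. A coefficient of $1/3$ could become $-1/3$, which requires only $\lambda\ge7+4\sqrt3\approx13.9$.

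The temperature results are much more stable. Fort Collins and Austin have indexes $4.4$ and $3.4$, so conversion to Fahrenheit gives $\lambda=1.8^{1/3}$. Their coefficient of $0.83$ can move only between about $0.80$ and $0.86$. All three reported temperature coefficients exceed $2^{-1/2}$, so they are positive in any units. The index $3$ was chosen in that paper for its small bias. By Corollary 1(iv), it is also the largest index at which a value below one can guarantee the sign.

## 6. Discussion

The dependence on units comes from the weight $w$ in (3). It disappears if the marginal tail scales are equalized first, in the spirit of Broadhead and Cooley (2026). It also disappears if the ratio (2) is used with $\beta=2$, the index of Cooley and Thibaud (2019), because $w$ is then constant. Our results measure what is lost when neither is done.

Two questions remain open. We have not found the range of pairs of the same sign for $2<\alpha<3$, where Theorem 1(iii) shows that (4) is not the answer. Nor have we found the best constant in Theorem 2(ii) for fixed $\alpha$ and $n\ge2$.

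## Appendix A. Preliminary results

The function $\Phi_v$ is odd and increasing. For $0<r<1$ and $z=z(r)$,
$$
\frac{\partial\Phi_v(r)}{\partial v}=\frac{z\sinh v}{(1+z^2\cosh^2v)^{1/2}}\in[0,1),\qquad \Phi_v(r)-v\downarrow\log z\quad(v\to\infty).\tag{A1}
$$
The derivative is nondecreasing in $r$, and the decrease to the limit is strict.

In the next two lemmas, $\kappa_1,\kappa_2>0$ and $w_1,w_2$ are positive continuous functions of $s$. We put
$$
h=\log(w_1/w_2),\qquad \omega(v)=\tfrac12\sup_s|h(s+2v)-h(s)| .
$$

**Lemma A1.** *Let $m$ have exactly two atoms, $(s,1)$ and $(s',-1)$, and put $v=|s-s'|/2$. As the masses vary, the pairs given by $r_i=\mathcal C_{\kappa_i}(w_im)$, $i=1,2$, are exactly the solutions in $(-1,1)^2$ of*
$$
\Phi_{\kappa_1v}(r_1)-\Phi_{\kappa_2v}(r_2)=\{h(s)-h(s')\}/2 .
$$

*Proof.* If $w_im$ has masses $P_+$ and $P_-$, then
$$
r_i=\frac{P_+-P_-}{\{P_+^2+P_-^2+2P_+P_-\cosh(2\kappa_iv)\}^{1/2}},\qquad z(r_i)=\frac{P_+-P_-}{2(P_+P_-)^{1/2}\cosh(\kappa_iv)} .
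$$
Hence $\Phi_{\kappa_iv}(r_i)=\frac12\log(P_+/P_-)$. Subtracting gives the equation, and the ratio of the masses can be chosen to give any $r_1$. ∎

**Lemma A2.** *Let $m\ne0$ and $r_1,r_2\in(-1,1)$. Suppose that*
$$
\mathcal C_{\kappa_1}(w_1m)\ge r_1\ge0\ge r_2\ge\mathcal C_{\kappa_2}(w_2m),
$$
*with all integrals finite. Then $\Phi_{\kappa_1v}(r_1)-\Phi_{\kappa_2v}(r_2)\le\omega(v)$ for some $v\ge0$.*

*Proof.* The denominator of $\mathcal C_{\kappa_i}(w_im)$ equals
$$
\min_t\int\cosh(\kappa_is-t)\,w_i\,dm.\tag{A2}
$$
Let $t_i$ attain the minimum, and put
$$
f_1=w_1\{u-r_1\cosh(\kappa_1s-t_1)\},\qquad f_2=w_2\{-u-|r_2|\cosh(\kappa_2s-t_2)\}.
$$
Both functions have nonnegative integrals. Moreover, $f_1<0$ when $u=-1$, and $f_2<0$ when $u=1$. Writing $m_\pm$ for the restrictions of $m$ to $u=\pm1$, we get
$$
\int f_1^+dm_+\ge\int|f_1|\,dm_-,\qquad \int f_2^+dm_-\ge\int|f_2|\,dm_+ .
$$
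In particular, neither restriction is zero. Multiplying the two inequalities shows that there are points $x=(s,1)$ and $y=(s',-1)$ with
$$
f_1^+(x)f_2^+(y)\ge|f_1(y)||f_2(x)|>0 .
$$

Let $\tilde m$ have mass $|f_1(y)|$ at $x$ and mass $f_1(x)$ at $y$. Then $\int f_1d\tilde m=0$ and $\int f_2d\tilde m\ge0$. Applying (A2) to $\tilde m$ gives $\mathcal C_{\kappa_1}(w_1\tilde m)\ge r_1$ and $\mathcal C_{\kappa_2}(w_2\tilde m)\le r_2$. The claim follows from Lemma A1. ∎

## Appendix B. Proofs of Theorems 1 and 3

**Proof of Theorem 3.** Put $a=\alpha/2-1$ and $b=\alpha/2-\kappa$, both positive. By (3), we need $\kappa_1=1$, $\kappa_2=\kappa$ and
$$
h(s)=a|s|-b|s+\log\lambda|.
$$
Between its kinks, which are $2V$ apart, $h$ has slope of modulus $a+b$. On the two outer half-lines its slopes are $b-a$ and $a-b$. Therefore
$$
\omega(v)=(a+b)\min(v,V)+|a-b|(v-V)^+,
$$
which is the right-hand side of (6).

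The supremum defining $\omega(v)$ is attained. The increments of $h$ on the two half-lines have opposite signs or vanish. By continuity, $\{h(s)-h(s')\}/2$ takes every value in $[-\omega(v),\omega(v)]$ subject to $|s-s'|=2v$. Sufficiency now follows from Lemmas A1 and 2.

For necessity, replace $Y$ by $-Y$ if needed, so that $r_1\ge0\ge r_2$. If $m=0$, both values vanish and we take $v=0$. Otherwise apply Lemmas 1 and A2. ∎

**Proof of Theorem 1(i), and of (ii) when $r_1r_2\le0$.** For $\kappa=1$, the right-hand side of (6) is $p\min(v,V)$. The left-hand side is nondecreasing in $v$ by (A1). Hence (6) is equivalent to (4), and the construction above uses two factors. ∎

**Proof of Theorem 1(ii) when $r_1r_2>0$ and $p\ge1$.** We may change the sign of $Y$, rescale $X$, and interchange $X$ and $Y$. So assume that $\rho(e^V)=r$ and $\rho(e^{-V})=r_0$, where $0<r_0<r<1$. We will show that
$$
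\Phi_V(r)-\Phi_V(r_0)\le pV.\tag{A3}
$$

By (A1), if $0\le r'\le r$, the derivative of $\Phi_v(r)-\Phi_v(r')$ in $v$ lies in $[0,p]$. It therefore suffices to find $r'\in[0,r_0]$ and $v\ge0$ such that
$$
\Phi_v(r)-\Phi_v(r')\le p\min(v,V).\tag{A4}
$$

*Step 1: a compact extremal problem.* Replace $(\theta_X,\theta_Y)$ by the two vectors $(\|\theta_X\|,\pm\|\theta_Y\|)$, with weights that preserve the inner product. This does not change (2) for $\beta=\alpha$.

Let $\mathbb P$ be the unit circle with opposite points identified, with coordinate $\zeta=x_1/x_2\in\mathbb R\cup\{\infty\}$. For a measure $\nu$ on $\mathbb P$, put
$$
{\rm cor}(\nu)=\frac{N}{(AB)^{1/2}},\qquad (N,A,B)=\int(x_1x_2,\,x_1^2,\,x_2^2)\,d\nu .
$$
By (2), there is a probability measure $\nu_0$ with ${\rm cor}(\nu_0)=r_0$ and ${\rm cor}(W\nu_0)=r$, where
$$
W=\{(|\zeta|\vee e^{-V})\wedge e^V\}^p .
$$
Choose $t>0$ so that the quadratic form $Q=x_1x_2-r(tx_1^2+x_2^2/t)/2$ satisfies $\int WQ\,d\nu_0=0$.

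The probability measures with $\int WQ\,d\nu\ge0$ form a weakly compact set. On this set, $A,B>0$ and ${\rm cor}(W\nu)\ge r$. Let $\nu_*$ minimize ${\rm cor}(\nu)$ over it, and let $r_*\le r_0$ be the minimum.

Lemmas A1 and A2 apply to the measure $|x_1x_2|\nu_*$, with $s=\log|\zeta|$, $u={\rm sign}\,\zeta$, $w_1=W$, $w_2=1$ and $\omega(v)=p\min(v,V)$. If $r_*\le0$, Lemma A2 gives (A4) with $r'=0$. Assume from now on that $r_*>0$.

*Step 2: the case in which $x_1x_2\ge0$ on the support of $\nu_*$.* Let $N,A,B$ and $N_W,A_W,B_W$ be the moments of $\nu_*$ and $W\nu_*$. Taking the coordinates nonnegative,
$$
NA_W-N_WA=\tfrac12\iint\{W(x)-W(y)\}\,x_1y_1(x_1y_2-y_1x_2)\,\nu_*(dx)\nu_*(dy)\ge0,
$$
because $W$ is nondecreasing in $\zeta\ge0$. Thus $N_W^2/A_W\le N_WN/A\le e^{pV}N^2/A$. Also,
$$
B_W-N_W^2/A_W=\min_c\int W(x_2-cx_1)^2d\nu_*\ge e^{-pV}(B-N^2/A)>0 .
$$
Dividing gives $z(r)\le e^{pV}z(r_*)$. Since $\operatorname{arsinh}(e^{pV}y)\le pV+\operatorname{arsinh}y$ for $y\ge0$, (A3) follows.

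*Step 3: a multiplier.* It remains to consider the case in which the support contains a point $y$ with $-\infty<\zeta(y)<0$.

Let $Q_*=x_1x_2-r_*(t_*x_1^2+x_2^2/t_*)/2$, with $t_*>0$ chosen so that $\int Q_*d\nu_*=0$. The derivative of $N-r_*(AB)^{1/2}$ at $\nu_*$ in the direction of a positive measure $\nu$ is $\int Q_*d\nu$. By minimality, $\int WQ\,d\nu\ge0$ implies $\int Q_*d\nu\ge0$.

Applying this to measures with one or two atoms shows that $Q_*\ge0$ wherever $Q\ge0$, and that
$$
\sup_{Q<0}\frac{Q_*}{WQ}\le\inf_{Q>0}\frac{Q_*}{WQ}.
$$
The supremum is positive, because both forms are negative at $\zeta=0$. Hence there is $\gamma>0$ such that
$$
G:=Q_*-\gamma WQ\ge0\quad\text{on }\mathbb P .
$$
Integrating against $\nu_*$ shows that $G=0$ on its support and that $\int WQ\,d\nu_*=0$. Since $Q(y)<0$, there is a support point $x$ with $Q(x)>0$.

*Step 4: the support is $\{x,y\}$.* The zeros $\zeta_1,\zeta_2$ of $Q$ and $\zeta_1^*,\zeta_2^*$ of $Q_*$ satisfy
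$$
0<\zeta_1^*\le\zeta_1<\zeta_2\le\zeta_2^*<\infty .
$$
As $r_*\ne r$, the two forms are not proportional. So each form $Q_*-cQ$ has at most two zeros on $\mathbb P$, counted with multiplicity. On each of the arcs $J_-=\{|\zeta|\le e^{-V}\}$ and $J_+=\{|\zeta|\ge e^V\}$, the function $G$ is such a form. Its zeros in the interior of the arc are double, because $G\ge0$.

(a) No support point with $Q\le0$ lies in the interior of $J_+$. Otherwise $Q_*-\gamma e^{pV}Q$ would have a double zero there and be positive elsewhere. This would give $G(x)\ge Q_*(x)-\gamma e^{pV}Q(x)>0$.

(b) At $\zeta=-\tau<0$, the function $Q_*/(\tau Q)$ is a positive multiple of
$$
\Big(1+\frac{\zeta_1^*}{\tau}\Big)\,\frac1{\tau+\zeta_1}\,\frac{\tau+\zeta_2^*}{\tau+\zeta_2},
$$
which is strictly decreasing in $\tau$. As $p\ge1$, the ratio $Q_*/(WQ)$ is strictly decreasing for $e^{-V}\le\tau\le e^V$. It is at most $\gamma$, with equality on the support.

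Together with (a), this places all support points with $\zeta<0$ in $J_-$, including $y$. Two distinct zeros of $G$ in $J_-$ must be its endpoints. So every support point other than $y$ has $e^{-V}\le\zeta<\infty$.

(c) On $(\zeta_1,\zeta_2)$,
$$
\log(Q_*/Q)={\rm const}+\sum_{j\ge1}\frac1j\big[\{\zeta_1^j-(\zeta_1^*)^j\}\zeta^{-j}+\{\zeta_2^{-j}-(\zeta_2^*)^{-j}\}\zeta^j\big]
$$
is strictly convex in $\log\zeta$. The function $\log W$ is concave in $\log\zeta$ for $\zeta\ge e^{-V}$. Support points with $Q>0$ minimize the difference of these functions, so $x$ is the only one.

(d) Suppose $x'$ is a support point with $0<\zeta(x')<\infty$ and $Q(x')\le0$. Write
$$
G=D+(1-\gamma W)Q,\qquad D=Q_*-Q=d_1x_1^2+d_2x_2^2 .
$$
The reflection $\zeta\mapsto-\zeta$ preserves $D$ and $W$. Comparing $G$ at $y$ and $x'$ with its values at their reflections gives $\gamma e^{-pV}\le1\le\gamma W(x')$. Hence $D(x')\le0$, while $D\ge0$ at $\zeta=0$.

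Also $D=Q_*\ge0$ at $\zeta_2$. Since $D$ is a nonzero diagonal form, it is positive on $(0,\zeta_2)$. It follows that $\zeta(x')\ge\zeta_2$ and $W(x')\ge W(x)$.

Consider the form
$$
F=Q_*-\gamma W(x)Q=G+\gamma\{W-W(x)\}Q .
$$
It satisfies $F(x)=0$ and $F(x')\le0$. It is nonnegative on $[\zeta(x),\zeta_2]$, at $\zeta_1$ and at $y$. For any quadratic form, the set $\{F\le0\}$ is connected in $\mathbb P$, so here it contains one of the two arcs from $x$ to $x'$. One of these arcs contains $[\zeta(x),\zeta_2]$, and the other contains $\zeta_1$ and $y$. In either case $F$ has at least three zeros, a contradiction.

Thus $\nu_*$ has exactly two atoms, with opposite signs of $\zeta$. Lemma A1 gives (A4) with $r'=r_*$. ∎

**Proof of Theorem 1(iii).** We use the notation of Step 1. Since $p<1$, the function $\sinh(pv)/\cosh v$ attains its maximum $z_*>0$ at some $v_*>0$. Let $\delta>0$ be small and $V$ large. The constants $c,C>0$ below depend only on $p$.

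Place an atom with $u=1$ at $s=V$ and one with $u=-1$ at $s=V-2v_*$. By Lemma A1, the masses can be chosen so that
$$
z\{{\rm cor}(W\nu)\}=z_*+2\delta,\qquad 0<{\rm cor}(\nu)\le C\delta .
$$
Add mass at $\zeta=0$ until $r={\rm cor}(W\nu)$ satisfies $z(r)=z_*+\delta$. In Lemma 2, this is a third factor that enters only $Y$. It multiplies $B_W$ by at least $1+c\delta$, and so multiplies $B$ by at least $c\delta e^{2p(V-v_*)}$. The new value $r'={\rm cor}(\nu)$ therefore satisfies
$$
0<z(r')\le C\delta^{1/2}e^{-pV}.
$$

The function $E(v)=\Phi_v(r)-pv$ is positive for all $v\ge0$, by the definition of $z_*$. By (A1), it exceeds $(1-p)v+\log z_*$. Choose $v_1>0$, independent of $\delta$, at which this lower bound is at least one. For $v_1\le v\le V$,
$$
\frac{\sinh E(v)}{\cosh v}\ge\tfrac13z_*e^{-pv}>z(r'),
$$
provided $\delta$ is small enough. With $\delta$ now fixed, $\sinh E(v)/\cosh v>z(r')$ also holds on $[0,v_1]$ for large $V$. Thus $\Phi_v(r)-\Phi_v(r')>pv$ on all of $[0,V]$, and (4) fails. ∎

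## Appendix C. Proofs of Corollaries 1 and 2 and Proposition 1

**Proof of Corollary 1.** By Theorem 1, the reversal is possible if and only if
$$
S(v):=\Phi_v(r_1)+\Phi_v(r_2)\le pv
$$
for some $v$. Put $z_i=z(r_i)$. By (A1), $S(v)-2v$ decreases strictly to $\log(z_1z_2)$. This proves (i) and (ii), because $z_1z_2<1$ is equivalent to $r_1^2+r_2^2<1$.

For (iii), put $c=\cosh v$. The inequality $\cosh S(v)\le c$ reads
$$
\{(1+z_1^2c^2)(1+z_2^2c^2)\}^{1/2}\le c-z_1z_2c^2 .
$$
This is equivalent to
$$
z_1^2+z_2^2+c^{-2}+2z_1z_2c\le1,
$$
which itself forces $c>1$ and $z_1z_2c<1$. The left-hand side is smallest at $c=(z_1z_2)^{-1/3}$. With $x=z_1^{2/3}$ and $y=z_2^{2/3}$, the condition becomes
$$
0\ge x^3+y^3+3xy-1=(x+y-1)(x^2-xy+y^2+x+y+1),
$$
that is, $x+y\le1$. For $r_1=r_2=1/3$, we get $c=2$ and $e^{2v}=7+4\sqrt3$.

For (iv), if $p>1$ then $\Phi_v(r_1)<pv$ for large $v$, and any small enough $r_2$ works. If $p\le1$ and $z_1\ge1$, then $\Phi_v(r_1)>v\ge pv$ for all $v$, so Theorem 1 excludes every nonpositive value. Optimality for $\alpha=3$ follows from (iii). ∎

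**Proof of Corollary 2.** In (i), condition (6) is
$$
\Phi_v(r_1)+\Phi_{\kappa v}(r_2)\le(1-\kappa)v .
$$
By (A1), it implies $\log z(r_1)+\operatorname{artanh}r_2<0$, which rearranges to $r_2<1-2r_1^2$. Conversely, if this inequality holds, fix a large $v$ and let $\kappa\to0$.

In (ii), the right-hand side of (6) is at most $(\alpha-1-\kappa)v$, with equality when $V\ge v$. The left-hand side minus $(1+\kappa)v$ decreases to $\log\{z(r_1)z(r_2)\}$, which can be any real number. All values are therefore possible exactly when $\alpha-1-\kappa>1+\kappa$, that is, when $1/\alpha+1/\beta<1/2$. ∎

**Proof of Proposition 1.** The proof of Lemma 1 gives (3) with $\kappa=1$ and $w(s)=\mathcal N(\lambda e^{s/2},e^{-s/2})^p$. Hence
$$
h(s)=p\{f(s)-f(s+\log\lambda)\},\qquad f(s)=\log\mathcal N(e^s,1).
$$
The function $f$ is nondecreasing and has Lipschitz constant at most one. So $\omega(v)\le p\min(v,V)$, and Lemma A2 gives necessity.

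For fixed $v$, the increment $|h(s+2v)-h(s)|$ is continuous in $s$ and tends to zero as $s\to\infty$. At $s=-V$, it tends to $2pv$ as $\lambda\to\infty$. Lemmas A1 and 2 give the second claim. The existence statements in parts (i), (ii) and (iv) of Corollary 1 all follow from strict inequalities, by (A1). ∎

## Appendix D. Proof of Theorem 2

**Part (i).** Put $\ell=\log\lambda$. By (2), $\rho=N/(AB)^{1/2}$, where $N,A,B$ are now the integrals of $\langle\theta_X,\theta_Y\rangle$, $\|\theta_X\|^2$ and $\|\theta_Y\|^2$ against
$$
(e^\ell\|\theta_X\|\vee\|\theta_Y\|)^p\,d\Gamma .
$$
Let $N_U,A_U,B_U$ be the same integrals over $U=\{e^\ell\|\theta_X\|>\|\theta_Y\|\}$. The functions $N,A,B$ are locally Lipschitz in $\ell$, with derivatives $pN_U,pA_U,pB_U$ almost everywhere.

Define $\varphi,\psi\in[0,\pi/2]$ by $\sin^2\varphi=A_U/A$ and $\sin^2\psi=B_U/B$. Since $U$ grows with $\ell$, the function $e^{-p\ell}A_U$ is nondecreasing and $A-A_U$ is nonincreasing. Thus $e^{-p\ell/2}\tan\varphi$ is nondecreasing. It follows that $\varphi$ is nondecreasing and $\varphi'\ge(p/2)\sin\varphi\cos\varphi$ almost everywhere. The same holds for $\psi$.

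Differentiation gives
$$
\frac{d\rho}{d\ell}=\frac p2\,\frac{N_U(\cos^2\varphi+\cos^2\psi)-(N-N_U)(\sin^2\varphi+\sin^2\psi)}{(AB)^{1/2}} .
$$
By the Cauchy–Schwarz inequality, $|N_U|\le(AB)^{1/2}\sin\varphi\sin\psi$ and $|N-N_U|\le(AB)^{1/2}\cos\varphi\cos\psi$. The resulting bound factorizes:
$$
\Big|\frac{d\rho}{d\ell}\Big|\le\frac p2\sin(\varphi+\psi)(\sin\varphi\cos\varphi+\sin\psi\cos\psi)\le\frac{d}{d\ell}\{-\cos(\varphi+\psi)\}.
$$
The function $-\cos(\varphi+\psi)$ is nondecreasing with values in $[-1,1]$, so the total variation is at most $2$. Optimality follows from Corollary 1(i).

**Part (ii).** Put $a=p/2$, and for $x,y\ge0$ define
$$
H_\pm(x,y)=\int_{u=\pm1}\max(xe^{-as},ye^{as})\,dm .
$$
These functions are finite, convex, homogeneous and nondecreasing. They are support functions of the kind studied by Molchanov (2008). Under (5), both are positive on the open quadrant.

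By Lemma 1 and the Cauchy–Schwarz inequality, $\rho(\lambda)$ is a number in $(0,1]$ times the value of
$$
(H_+-H_-)/(H_++H_-)\tag{A5}
$$
on the ray $y/x=\lambda^p$. In particular $\varepsilon<1$. Write $\varepsilon=\tan^2(\delta/2)$ with $0<\delta<\pi/2$, and put
$$
c=\cos\delta=(1-\varepsilon)/(1+\varepsilon).
$$
We must show that $n\delta<\pi/2$.

Let $P_i=(x_i,y_i)$ be the point on the ray for $\lambda_i$ at which the smaller of $H_\pm$ equals one. The larger one, say $H$, satisfies $H(P_i)\ge1/c$. Because the signs alternate, $H=1$ at the neighbouring points $P_{i\pm1}$.

For $0<i<n$, the segment from $P_{i-1}$ to $P_{i+1}$ meets the ray through $P_i$, and $H\le1$ on the segment. So there is $\pi_i\in(0,1)$ such that, in both coordinates,
$$
\pi_iP_{i-1}+(1-\pi_i)P_{i+1}\le cP_i.\tag{A6}
$$
At the two ends, $P_1\ge(x_1/x_0)P_0$ and $P_{n-1}\ge(y_{n-1}/y_n)P_n$. Monotonicity of $H$ then gives $x_1\le cx_0$ and $y_{n-1}\le cy_n$.

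We now use a discrete form of the Prüfer angle from Sturm–Liouville theory. For $0\le t<\cot\delta$, let $T(t)=\tan(\arctan t+\delta)$. For $1\le i\le n$, set
$$
a_i=\frac{c-x_i/x_{i-1}}{\sin\delta},\qquad b_i=\frac{c-y_{i-1}/y_i}{\sin\delta}.
$$
These numbers are less than $\cot\delta$, and $a_1,b_n\ge0$. Whenever they are nonnegative,
$$
x_{i-1}/x_i-c=T(a_i)\sin\delta,\qquad y_i/y_{i-1}-c=T(b_i)\sin\delta .
$$
By induction, upwards for the $a_i$ and downwards for the $b_i$, (A6) gives
$$
a_{i+1}\ge\frac{\pi_i}{1-\pi_i}T(a_i)>0,\qquad b_i\ge\frac{1-\pi_i}{\pi_i}T(b_{i+1})>0\qquad(0<i<n).
$$

Put $\hat b_i=1/T(b_i)\le\cot\delta$. For $i<n$, this inequality is strict and $T(\hat b_i)=1/b_i$. Multiplying the two bounds in the last display eliminates $\pi_i$:
$$
a_{i+1}\hat b_{i+1}\ge T(a_i)T(\hat b_i).
$$
With $\tau=\tan\delta$, the arithmetic–geometric mean inequality gives
$$
T(t)T(t')=\frac{\tau^2+\tau(t+t')+tt'}{1-\tau(t+t')+\tau^2tt'}\ge\big[T\{(tt')^{1/2}\}\big]^2 .
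$$
Hence the angles $\vartheta_i=\arctan\{(a_i\hat b_i)^{1/2}\}$ satisfy $\vartheta_{i+1}\ge\vartheta_i+\delta$. Since $\vartheta_1\ge0$ and $\vartheta_n<\pi/2-\delta$, we conclude that $n\delta<\pi/2$.

**Part (iii).** Let $\delta=\pi/(2n)$ and $e_j=(\cos j\delta,\sin j\delta)$ for $0\le j\le n$. On the quadrant, put
$$
H_+(P)=\max_{j\ \rm even}\langle P,e_j\rangle,\qquad H_-(P)=\max_{j\ \rm odd}\langle P,e_j\rangle .
$$
At $e_i$, the ratio (A5) equals $(-1)^i\tan^2(\delta/2)$.

Each of the two functions is a finite sum
$$
c_0x+c_1y+\sum_jd_j\max(t_jx,y)
$$
with nonnegative coefficients and $t_j>0$. Indeed, the $d_j$ are the jumps in the slope of $H_\pm(1,\cdot)$, while $c_1$ is its first slope and $c_0$ its last intercept.

For a small $\eta>0$, replace the terms $x$ and $y$ by $\max(x,\eta y)$ and $\max(\eta x,y)$. Move the evaluation points $e_0$ and $e_n$ slightly into the open quadrant. Given $\varepsilon<\tan^2(\delta/2)$, the ratio (A5) then still alternates, with modulus greater than $\varepsilon$.

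A term $d\max(tx,y)$ is produced by an atom of $m$ at $s=-(\log t)/p$ with mass $dt^{1/2}$. Lemma 2 realizes the resulting measure for every $\alpha>2$. The denominator in (3) is at most $e^{\max|s|}\int w\,dm$, where the maximum is over the atoms. As $\alpha\to\infty$, we have $\max|s|\to0$, which proves the first claim.

For fixed $\alpha$, let $t_j=1+j/n$ for $0\le j\le n$. Let $f$ be the continuous function with $f(t_j)=(-1)^j$ that is linear between these points, constant for $y\le1$, and proportional to $y$ for $y\ge2$. Then $f(y)=\sum_jd_j\max(t_j,y)$, where the jumps in slope satisfy $|d_j|\le4n$.

Assign each term $|d_j|\max(t_jx,y)$ to $H_+$ or $H_-$ according to the sign of $d_j$. At $(1,t_i)$, we get $H_+-H_-=(-1)^i$ and $H_++H_-\le8n(n+1)$. Since $e^{\max|s|}\le2^{1/p}$, the second claim follows. ∎

## References

Boyer, B. H., Gibson, M. S. and Loretan, M. (1997). Pitfalls in tests for changes in correlations. International Finance Discussion Paper 597, Federal Reserve Board.

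Broadhead, K. and Cooley, D. (2026). A vector space approach to heavy tailed analysis. arXiv:2607.18505.

Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. *Biometrika* **106**, 587–604.

Hult, H. and Lindskog, F. (2006). Regular variation for measures on metric spaces. *Publ. Inst. Math. (Beograd)* **80**, 121–140.

Kim, M. and Kokoszka, P. (2024). Extremal correlation coefficient for functional data. arXiv:2405.17318.

Larsson, M. and Resnick, S. I. (2012). Extremal dependence measure and extremogram: the regularly varying case. *Extremes* **15**, 231–256.

Lin, M. and Sinnamon, G. (2012). The generalized Wielandt inequality in inner product spaces. *Eurasian Math. J.* **3**, 72–85.

Molchanov, I. (2008). Convex geometry of max-stable distributions. *Extremes* **11**, 235–259.

Resnick, S. I. (2004). The extremal dependence measure and asymptotic independence. *Stochastic Models* **20**, 205–227.

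Schreyer, M., Paulin, R. and Trutschnig, W. (2017). On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. *J. R. Statist. Soc. B* **79**, 613–633.

Simpson, E. H. (1951). The interpretation of interaction in contingency tables. *J. R. Statist. Soc. B* **13**, 238–241.
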